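# ON THE NOISE THRESHOLD FOR SPARSE REPRESENTATIONS IN INCOHERENT TIGHT FRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many atoms of a *fixed* dictionary can be superposed, and how much noise can be added, before the atoms can no longer be identified? The information-theoretic limit has been studied mainly for random dictionaries. This paper locates it for every nearly tight frame of $N$ unit vectors in dimension $d$ whose coherence is polynomially small in $N$. The signal combines $m\sim\beta d$ random atoms, for any fixed $\beta\in(0,1)$. Its coefficients are independent copies of a centered, unit-variance variable with a bounded density, and it is observed in Gaussian noise of level $\sigma$.

When $N/d\to\infty$, there is a threshold, sharp in the exponent, at $\sigma=(m/N)^{m/(d-m)}$ in the real case and at the square root of this value in the complex case. With less noise, all but a vanishing fraction of the atoms can be found. With more noise, only a vanishing fraction can be found. When $N/d$ is bounded, any prescribed accuracy is attainable at a noise level independent of the dimension.

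The estimators are Bayesian, and no efficient algorithm is claimed.

*Key words and phrases.* All-or-nothing transition, coherence, dictionary, heat flow, mutual information, sparsity, tight frame.

## 1. INTRODUCTION

A *dictionary* is a real or complex $d\times N$ matrix $\Phi$ with unit-norm columns $\varphi_1,\dots,\varphi_N$, called *atoms*. Suppose that we observe
$$y=\Phi x+\sigma z, \tag{1.1}$$
where $x$ is supported on an unknown set $T$ of $m$ atoms and $z$ is standard Gaussian noise. We wish to find $T$ and $x$. The merit of the dictionary for this task is measured by how large $m$ and $\sigma$ may be.

The most accessible property of a given dictionary is its *coherence*,
$$\mu=\max_{a\ne b}|\varphi_a^*\varphi_b|.$$
Worst-case arguments based on coherence stop near $m=\sqrt d$. Tropp [Tro08a] passed this point by choosing $T$ at random and studying the *subdictionary* $\Phi_T$ formed by the atoms in $T$. His uniqueness result [Tro08a, Thm. 13] rests on the following observation.

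**Proposition 1.** *Suppose that $\Phi_T$ has independent columns and that its range contains no other atom. If the coefficients on $T$ have a joint density, then almost surely $\Phi x$ has no other representation with at most $m$ atoms.*

*Proof sketch.* The span of any other $m$ atoms meets the range of $\Phi_T$ in a proper subspace, and there are finitely many such subspaces. ∎

This argument gives no information about noise. A signal that lies on just one of the $\binom Nm$ subspaces may still be close to a great many others. A volume count suggests where trouble must begin. In $\mathbb R^d$, the $\sigma\sqrt d$-neighborhood of an $m$-dimensional subspace fills a fraction $\sigma^{d-m}$ of the ball of radius $\sqrt d$, up to a factor $C^d$. The neighborhoods are therefore forced to overlap once $\sigma$ passes the value at which
$$\binom Nm\sigma^{d-m}\approx1. \tag{1.2}$$

To show that they are essentially disjoint for smaller $\sigma$, one ordinarily draws the dictionary at random and takes a union bound over competing supports. A fixed dictionary offers no such randomness. Restricted isometry cannot substitute for it, since that property requires $d\gtrsim m\log(N/m)$ [FR13].

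**1.1. Contributions.** We prove that (1.2) gives the correct exponent for every highly redundant, nearly tight frame with polynomially small coherence. The result applies to random supports with continuous coefficients, and $m$ may be any fixed fraction of $d$ below one. This includes $m>d/2$, where worst-case uniqueness fails for every redundant dictionary. Explicit dictionaries, such as mutually unbiased bases, thus have the same threshold as random ones.

The proof turns the continuity assumption of Proposition 1 into a quantitative tool. Integration by parts in the coefficients shows that the density of $y$ has almost no curvature, on average, along the atoms of $T$. If many atoms are still unidentified, coherence and tightness force the candidates for them to spread over many directions. A reduction of the noise must then reveal the support at the rate predicted by (1.2). We never enumerate competing supports.

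**1.2. Outline.** Section 2 states the main theorems, and Section 3 places them in the literature. Section 4 lists the tools. Section 5 establishes two geometric properties of random subdictionaries, which Section 6 converts into a formula for the mutual information. Sections 7 and 8 derive the recovery results. Section 9 proves a distance estimate that is used throughout.

## 2. BACKGROUND AND MAJOR RESULTS

**2.1. Background and notation.** The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Put $\kappa=1/2$ in the real case and $\kappa=1$ in the complex case. A standard Gaussian vector has density proportional to $\exp(-\kappa\|z\|^2)$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\infty,2}$ for the operator norm from $\ell_\infty$ to $\ell_2$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The orthogonal projector onto the range of $\Phi_T$ is $P_T$, and $P_T^\perp=\mathbf I-P_T$.

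The symbols $H$, $h$, and $I$ denote entropy, differential entropy, and mutual information, with natural logarithms. Limits are taken as $d\to\infty$. The constants $c$ and $C$ may depend on parameters that are held fixed in this limit.

**2.2. The dictionary.** Throughout the paper, we assume that, for some fixed $\gamma\in(0,1/2]$,
$$\mu\le N^{-\gamma}\qquad\text{and}\qquad\Big\|\frac dN\Phi\Phi^*-\mathbf I\Big\|\le N^{-\gamma}. \tag{H}$$
The second quantity vanishes for a tight frame.

Hypothesis (H) holds for spikes and sines, for equiangular tight frames, for unions of mutually unbiased bases, and for polynomial-phase dictionaries of fixed degree in prime dimension. It also holds with high probability when the atoms are independent and uniform on the sphere and $d^{1+c}\le N\le d^C$.

**2.3. The signal.** We use a quantitative form of Model (M0) from [Tro08a].

> **Model (M).**
> *The support:* $T$ is a uniformly random $m$-subset of $\{1,\dots,N\}$, where $m/d\to\beta\in(0,1)$.
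> *The coefficients:* the entries of $x$ on $T$ are independent draws from a fixed law on $\mathbb F$ with mean zero, variance one, and a bounded density.
> *The observation:* $y$ is given by (1.1), with $z$ independent of $x$.

The optimal errors are
$$\operatorname{miss}(\sigma)=\min_{\widehat T}\frac{\mathbb E|T\setminus\widehat T(y)|}{m},\qquad \operatorname{mse}(\sigma)=\min_{\widehat x}\frac{\mathbb E\|x-\widehat x(y)\|^2}{m},$$
where $\widehat T$ must have exactly $m$ elements. Both errors lie in $[0,1]$, and randomization does not improve them. Finally, set
$$L=\log\frac Nm,\qquad \alpha_\star=\frac{\beta}{2\kappa(1-\beta)}.$$

**2.4. Results for bounded redundancy.** The first theorem shows that sparse representations tolerate noise at every sparsity ratio below one.

**Theorem A.** *Assume (H) and (M), and suppose that $N/d$ is bounded. Then*
$$\lim_{\sigma\to0}\limsup_{d\to\infty}\operatorname{miss}(\sigma)=\lim_{\sigma\to0}\limsup_{d\to\infty}\operatorname{mse}(\sigma)=0.$$

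For example, a random combination of $0.99d$ spikes and sines can be separated to any prescribed accuracy at a constant signal-to-noise ratio. No ratio $\beta>1$ is possible: with Gaussian coefficients, $\operatorname{mse}\ge1-d/m$ even when $T$ is known and there is no noise.

**2.5. Results for growing redundancy.** Here is the main theorem.

**Theorem B.** *Assume (H) and (M), and suppose that $N/d\to\infty$. Let $\sigma=(m/N)^\alpha$ for a fixed $\alpha>0$.*

1. *If $\alpha>\alpha_\star$, then $\operatorname{miss}(\sigma)\to0$ and $\operatorname{mse}(\sigma)\to0$.*
2. *If $\alpha<\alpha_\star$, then $\operatorname{miss}(\sigma)\to1$ and $\operatorname{mse}(\sigma)\to1$.*

Consider a complete set of $d+1$ mutually unbiased bases of $\mathbb C^d$ and a signal with $3d/4$ atoms. Almost all of the atoms can be identified when $\sigma=d^{-3/2-\varepsilon}$, and almost none can be identified when $\sigma=d^{-3/2+\varepsilon}$.

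Theorem B follows from a formula for the information that the observation carries.

**Theorem C.** *Under the hypotheses of Theorem B, for every fixed $\alpha>0$,*
$$I(x;y)=\min\Big\{\kappa d\log\sigma^{-2},\ \ \log\binom Nm+\kappa m\log\sigma^{-2}\Big\}+o(dL).$$
*The right-hand side bounds $I(x;y)$ from above for every $d\times N$ dictionary, whether or not it satisfies (H).*

Thus (H), which can be checked in polynomial time, certifies that a dictionary maximizes the mutual information to first order.

**2.6. Scope.** Theorem B determines the exponent of the critical noise level, but not the width of the transition. Recovery means that a vanishing fraction of the support is missed. We do not prove exact support recovery or an error bound proportional to $\sigma$. The optimality assertion in Theorem C concerns mutual information only.

## 3. RELATED WORK

Earlier results fall into two groups. One treats fixed dictionaries in the range accessible to efficient algorithms. The other reaches the information-theoretic limit, mostly by randomizing the dictionary.

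**3.1. Results from sparse approximation.** For incoherent tight frames, Tropp [Tro08a, Tro08b] and Candès and Plan [CP09] established conditioning and recovery on random supports of size up to about $d/\log N$. Statistical forms of restricted isometry were developed in [CHJ10, BMW15]. For recent work on $\ell_1$ minimization at proportional sparsity, see [CZ+26, PC27]. Explicit restricted isometries now reach sparsity $d^{2/3-o(1)}$ [KM26].

These approaches do not address the regime of Theorem B. Even for Gaussian dictionaries, the threshold for $\ell_1$ minimization is about $d/(2\log(N/d))$ at high redundancy [DT09].

The bulk spectrum of a random subdictionary of proportional size was predicted by Haikin, Zamir, and Gavish [HZG17] and established for a broad class of tight frames by Kunisky [Kun23]. That spectrum governs estimation when the support is known. Our difficulty is the competition among exponentially many unknown supports.

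**3.2. Results from information theory.** Limits on support recovery with Gaussian dictionaries appear in [Wai09, AT10]. The closest predecessors of Theorems A and B are due to Wu and Verdú [WV12] and to Reeves and Gastpar [RG12, RG13]. Wu and Verdú identified $m=d$ as the boundary of stable recovery for Gaussian dictionaries, with a stronger, linear notion of stability. Reeves and Gastpar bounded the tradeoff among dimension, noise, and the fraction of support errors.

For Gaussian dictionaries in the proportional limit, the mutual information is known precisely under mild conditions [RP19]. An all-or-nothing transition for very sparse binary signals was proved in [RXZ19]. The paper [TCVS13] gives replica predictions for other random ensembles, and spatially coupled random matrices allow efficient recovery up to $m=d$ [DJM13].

On the deterministic side, Haghighatshoar and Abbe [HA17] used polarization to choose rows of a Hadamard matrix that preserve the information dimension of a source. Their construction is designed for the source, and its optimality concerns noiseless measurements. We know of no earlier sharp noise threshold in the regime of Theorem B for deterministic dictionaries.

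Several of our methods have precedents. Integrating an information derivative to show that a deterministic design meets a counting bound is the strategy used for Reed–Muller codes in [KK+17]. Controlling the overlap of transverse neighborhoods by heat flow recalls the multilinear Kakeya argument of Bennett, Carbery, and Tao [BCT06]. Lemma 6 follows Bourgain and Tzafriri [BT87]. Lemma 7 is a dense model theorem in the sense of Green and Tao [GT08], proved by the duality method of [Gow10, RTTV08].

## 4. THE TOOLBOX

**4.1. Standard results.** We use the basic rules of information theory freely [CT06]. In particular, a signal with mean energy $\mathcal E$, confined to a $k$-dimensional subspace, conveys at most $\kappa k\log(1+\mathcal E/k)$ through standard Gaussian noise. We also need the estimates
$$\log\binom Nm\ge mL,\qquad \log\binom Nj\le jL+m\quad(0\le j\le m). \tag{4.1}$$

The next statement combines Hoeffding's comparison of sampling with and without replacement [Hoe63, GN10] with symmetrization and contraction [LT91, Chs. 4, 6].

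**Proposition 2.** *Let $\mathcal G\subset\mathbb R^N$ be bounded, and let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then*
$$\mathbb E\sup_{g\in\mathcal G}\Big[\sum_{a\in T}f(g_a)-\frac mN\sum_{a=1}^Nf(g_a)\Big]\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_{j=1}^m\epsilon_jg_{a_j},$$
*where the $a_j$ are uniform indices and the $\epsilon_j$ are random signs, all independent.*

**Proposition 3** (Little Grothendieck theorem [Pis86, Ch. 5]). *For each matrix $A$, there is a probability vector $\nu$ such that $\|Av\|^2\le2\|A\|_{\infty,2}^2\sum_a\nu_a|v_a|^2$ for all $v$.*

In the complex case, derivatives with respect to $y$ are Wirtinger derivatives.

**Proposition 4** (Heat flow). *Let the law of $X\in\mathbb F^d$ be a finite mixture of possibly degenerate Gaussians. Put $y=e^{t/2}X+z$, $u=\mathbb E[z\mid y]$, and $J=\partial u/\partial y$. Then*
$$\frac{d}{dt}I(X;y)=\kappa\big(d-\mathbb E\|u\|^2\big),\qquad \int_0^{t_1}\mathbb E\|J\|_F^2\,dt\le d(1+t_1).$$

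*Proof.* In the real case, let $p$ be the density of $X+\sqrt v\,z$, and let $\mathcal I$ be its Fisher information. The classical identities are $dh/dv=\mathcal I/2$ and $d\mathcal I/dv=-\mathbb E\|\nabla^2\log p\|_F^2$; see [Vil00].

Set $v=e^{-t}$ and $j(t)=v\mathcal I=\mathbb E\|u\|^2\in[0,d]$. The first identity gives the first claim. The second becomes $j+j'=\mathbb E\|J\|_F^2$, which we integrate. In the complex case, apply the identities in $\mathbb R^{2d}$. The second then acquires the additional nonnegative term $\mathbb E\|\partial u/\partial\bar y\|_F^2$ on its right-hand side. ∎

**4.2. The key technical result.** The following estimate is proved in Section 9.

**Theorem 5** (Distances). *Assume (H), and let $T$ be as in (M). There is a deterministic sequence $\varepsilon_d\to0$ such that, for large $d$, with probability at least $1-1/N$,*
$$\|P_{T\setminus\{a\}}^\perp\varphi_a\|^2\ge1-\beta-\varepsilon_d\qquad\text{for all }a=1,\dots,N. \tag{4.2}$$

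Call $T$ *good* when (4.2) holds. Expressing the determinant and the inverse of a Gram matrix through distances, we see that a good set satisfies
$$\det(\Phi_T^*\Phi_T)\ge c^m,\qquad \operatorname{tr}(\Phi_T^*\Phi_T)^{-1}\le Cm. \tag{4.3}$$
A good set also meets the hypotheses of Proposition 1, so noiseless uniqueness holds with high probability for every $\beta<1$.

## 5. RANDOM SUBDICTIONARIES

We first remove a few atoms to control the spectral norm.

**Lemma 6** (Trimming). *For each $K\ge1$, one can assign to every $T$ a subset $T_0$ so that $\|\Phi_{T_0}\|\le K$ and $\mathbb E|T\setminus T_0|\le Cm/K$.*

*Proof.* Let $Z=\|\Phi_T\|_{\infty,2}$. By duality, $Z\le2\sup_{\|v\|\le1}\sum_{a\in T}|\operatorname{Re}\varphi_a^*v|$. Proposition 2 yields
$$\mathbb EZ\le\frac{2m}{\sqrt N}\|\Phi\|+4\,\mathbb E\Big\|\sum_j\epsilon_j\varphi_{a_j}\Big\|\le C\sqrt m.$$
Take $\nu$ from Proposition 3, and set $T_0=\{a\in T:2Z^2\nu_a\le K^2\}$. Then $\|\Phi_{T_0}\|\le K$, and $|T\setminus T_0|\le\min\{m,2Z^2/K^2\}\le\sqrt{2m}\,Z/K$. ∎

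Define the matrix $W$ by $W_{ab}=|\varphi_a^*\varphi_b|^2$ for $a\ne b$ and $W_{aa}=0$. For real weights $w$,
$$\Big\|\sum_aw_a\varphi_a\varphi_a^*\Big\|_F^2=\|w\|^2+w^*Ww. \tag{5.1}$$
The next lemma says that $W$ cannot distinguish weights on $T$ from small weights spread over the whole dictionary.

**Lemma 7** (Spreading). *There are numbers $\varepsilon(T)\ge0$ with $\mathbb E\,\varepsilon(T)\to0$ and the following property. For every $w\in[0,1]^N$ supported on $T$, some $\widetilde w\in[0,m/N]^N$ satisfies $\|W(w-\widetilde w)\|_\infty\le\varepsilon(T)$.*

*Proof.* By the minimax theorem,
$$\min_{\widetilde w}\|W(w-\widetilde w)\|_\infty=\max_{\|v\|_1\le1}\Big[\sum_aw_a(Wv)_a-\frac mN\sum_a(Wv)_a^+\Big].$$
The right-hand side is at most
$$\varepsilon(T):=\max_{\|v\|_1\le1}\Big[\sum_{a\in T}(Wv)_a^+-\frac mN\sum_a(Wv)_a^+\Big].$$
Proposition 2 gives $\mathbb E\,\varepsilon(T)\le2\,\mathbb E\max_b|\sum_j\epsilon_jW_{a_jb}|$. For fixed $b$, the summands are independent, centered, and bounded by $\mu^2$. Each has variance at most $\mu^2\|\Phi\|^2/N\le2\mu^2/d$. Bernstein's inequality and a union bound show that
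$$\mathbb E\,\varepsilon(T)\le C\big(\mu\sqrt{\log N}+\mu^2\log N\big)\to0.\qquad∎$$

## 6. THE INFORMATION IN A NOISY SIGNAL

This section proves Theorem C, so we assume that $L\to\infty$. From now on we rescale the observation:
$$y=\sqrt s\,\Phi x+z,\qquad s=\sigma^{-2}=e^t.$$
The noise level in Theorem C corresponds to $t=2\alpha L$.

**6.1. Gaussian mixtures.** Until Section 6.4, we replace the coefficient law in (M) by the law of $\xi+rg$. Here $\xi$ takes finitely many values, $g$ is an independent standard Gaussian, and $r>0$ is fixed. No normalization of the mean or variance is needed.

Let $\theta$ consist of $T$ together with the values of $\xi$ on $T$. Then $H(\theta\mid T)=O(d)$. Given $\theta$, the observation is Gaussian with inverse covariance
$$B=(\mathbf I+sr^2\Phi_T\Phi_T^*)^{-1}\succeq P_T^\perp.$$

We allow the observer some *side information* $\Lambda$. This is any finitely valued random variable for which $(\theta,\Lambda)$ is independent of the Gaussian variables $g$ and $z$. Write $\langle\cdot\rangle$ for conditional expectation given $(y,\Lambda)$, and define
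$$u_\theta=\mathbb E[z\mid y,\theta]=B\big(y-\mathbb E[y\mid\theta]\big),\qquad u=\langle u_\theta\rangle,$$
$$V=\big\langle(u_\theta-u)(u_\theta-u)^*\big\rangle,\qquad \pi_a=\mathbb P\{a\in T\mid y,\Lambda\}.$$

Let $\partial_a=\sum_i(\varphi_a)_i\,\partial/\partial y_i$ be the derivative along $\varphi_a$. Bayes' rule gives $\partial_a\log\mathbb P\{\theta\mid y,\Lambda\}=-(u_\theta-u)^*\varphi_a$. Consequently,
$$J:=\frac{\partial u}{\partial y}=\langle B\rangle-V,\qquad \partial_a\log\frac1{\pi_a}=(u^{(a)}-u)^*\varphi_a, \tag{6.1}$$
where $u^{(a)}=\mathbb E[u_\theta\mid y,\Lambda,a\in T]$.

Put $\mathcal H(t)=H(\theta\mid y,\Lambda)$. The chain rule gives
$$\mathcal H(t)=H(\theta\mid\Lambda)-I(x;y\mid\Lambda)+I(x;y\mid\theta).$$
Apply Proposition 4 conditionally, and note that $\|\langle B\rangle\|_F^2\le d$. We obtain
$$\mathcal H'(t)=-\kappa\,\mathbb E\operatorname{tr}V,\qquad \int_0^{t_1}\mathbb E\|V\|_F^2\,dt\le4d(1+t_1). \tag{6.2}$$
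Both $\mathbb E\operatorname{tr}V$ and $\mathbb E\|u\|^2$ are at most $d$.

**6.2. The rate at which the support is revealed.** Let
$$U(t)=\mathbb E\,\#\big\{a\in T:\pi_a\le e^{-2\sqrt L}\big\}$$
count the true atoms that the observer still considers very unlikely. The central estimate says that each of them contributes a definite amount to the decay of the entropy.

**Lemma 8.** *There is a function $\operatorname{err}\ge0$, with $\int_0^{2\alpha L}\operatorname{err}(t)\,dt=o(dL)$ for each fixed $\alpha$, such that*
$$\mathcal H'(t)\le-\frac{U(t)}{2\alpha_\star}+\operatorname{err}(t).$$

*Proof.* Set $\Delta=\sqrt L$, and take $T_0$ from Lemma 6 with $K=L^{1/8}$. Choose a smooth $F:\mathbb R\to[0,1]$ that vanishes below $\Delta$, equals one above $2\Delta$, and has $|F'|\le2/\Delta$. Put $w_a=F(\log(1/\pi_a))$, with $w_a=0$ if $\pi_a=0$. Define
$$\omega_a=w_a\,\mathbb P\{a\in T_0\mid y,\Lambda\},\qquad M=\sum_a\omega_a\varphi_a\varphi_a^*.$$
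Then $\omega_a\le e^{-\Delta}$, $\sum_a\omega_a\le m$, and $\mathbb E\sum_a\omega_a\ge U-Cm/K$. All $o(\cdot)$ terms below are uniform in $t$.

*Step 1: Integration by parts.* Given $(\theta,\Lambda)$, Gaussian integration by parts reads $\mathbb E\,\partial_af=\mathbb E[(u_\theta^*\varphi_a)f]$. We apply it to $f=w_a\varphi_a^*u$ for each $a\in T_0$. These functions are smooth, and they and their first derivatives grow at most polynomially. Summing over $a$ and using (6.1), we get
$$\mathbb E\operatorname{tr}(MJ)=\mathbb E\sum_{a\in T_0}\Big[w_au_\theta^*\varphi_a-F'\Big(\log\frac1{\pi_a}\Big)(u^{(a)}-u)^*\varphi_a\Big]\varphi_a^*u.$$
Given $\theta$, the vector $u_\theta$ is centered with covariance $B$. Hence
$$\mathbb E\sum_{a\in T}|\varphi_a^*u_\theta|^2=\mathbb E\operatorname{tr}(\Phi_T^*B\Phi_T)\le\frac m{sr^2}.$$
By Jensen's inequality, the same bound holds with $u^{(a)}$ in place of $u_\theta$. Moreover, $\mathbb E\sum_{a\in T_0}|\varphi_a^*u|^2\le K^2d$. The Cauchy–Schwarz inequality now gives
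$$|\mathbb E\operatorname{tr}(MJ)|\le CKde^{-t/2}+\frac{2K^2d}{\Delta}=CKde^{-t/2}+o(d). \tag{6.3}$$

*Step 2: A lower bound for $\operatorname{tr}(M\langle B\rangle)$.* When $T$ is good and $a\notin T$, inequality (4.2) gives $\varphi_a^*B\varphi_a\ge1-\beta-\varepsilon_d$. If $\omega_a>0$, then the event $a\in T$ has conditional probability at most $e^{-\Delta}$. Therefore
$$\mathbb E\operatorname{tr}(M\langle B\rangle)\ge(1-\beta-\varepsilon_d)\Big(\mathbb E\sum_a\omega_a-me^{-\Delta}-\frac mN\Big)\ge(1-\beta)U-o(d). \tag{6.4}$$

*Step 3: An upper bound for $\operatorname{tr}(MV)$.* Fix $(y,\Lambda)$. For each possible $T$, apply Lemma 7 to the restriction of $w$ to $T_0$, and then average over the conditional law of $T$. This produces $\widetilde\omega\in[0,m/N]^N$ with $\|W(\omega-\widetilde\omega)\|_\infty\le\langle\varepsilon(T)\rangle$.

Let $\widetilde M=\sum_a\widetilde\omega_a\varphi_a\varphi_a^*$. By (H) and (5.1),
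$$\widetilde M\preceq\frac mN\Phi\Phi^*\preceq(\beta+o(1))\mathbf I,\qquad \|M-\widetilde M\|_F^2\le m\Big(e^{-\Delta}+\frac mN+2\langle\varepsilon(T)\rangle\Big).$$
The last expression has expectation $o(d)$. Since $V\succeq0$,
$$\mathbb E\operatorname{tr}(MV)\le\beta\,\mathbb E\operatorname{tr}V+o(d)+o(\sqrt d)\,\big(\mathbb E\|V\|_F^2\big)^{1/2}. \tag{6.5}$$

Now combine (6.3)–(6.5) with the identity $J=\langle B\rangle-V$:
$$\beta\,\mathbb E\operatorname{tr}V\ge(1-\beta)U-o(d)-CKde^{-t/2}-o(\sqrt d)\,\big(\mathbb E\|V\|_F^2\big)^{1/2}.$$
Each error term has integral $o(dL)$ over $[0,2\alpha L]$. For the last one, this follows from (6.2) and the Cauchy–Schwarz inequality. Multiply by $\kappa/\beta$ and apply (6.2) once more. ∎

**6.3. Interpolation through lists.** It remains to relate $U$ to the entropy. We give the observer a list that contains $T$ among random decoys, and we vary the length of the list.

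**Lemma 9.** *Fix $\alpha>0$. Uniformly for $0\le t\le2\alpha L$,*
$$H(\theta\mid y)\le mL\Big(1-\frac{t}{2\alpha_\star L}\Big)^++o(dL).$$

*Proof.* Fix an integer $n$. Let $\zeta_1,\dots,\zeta_N$ be uniform on $[0,1]$ and independent of each other and of everything else. For $j=0,\dots,n$, set
$$\Lambda_j=T\cup\{a:\zeta_a\le e^{-(1-j/n)L}\}.$$
Let $\mathcal H_j$ and $U_j$ correspond to the side information $\Lambda_j$. The last list contains every atom, so $\mathcal H_n=H(\theta\mid y)$. Since $\mathbb E|\Lambda_j|\le2me^{jL/n}$, counting the $m$-subsets of the list gives
$$\mathcal H_j(t)\le\frac jn\,mL+O(d)\qquad\text{for all }t. \tag{6.6}$$

Condition on $(y,\Lambda_j)$. The list $\Lambda_{j-1}$ retains each member of $T$, and it retains each other member of $\Lambda_j$ independently with probability $e^{-L/n}$. This is a memoryless channel whose inputs are the indicators of the events $a\in T$. The information it conveys is therefore at most the sum of the contributions of the coordinates.

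Coordinate $a$ contributes at most the entropy of its input, which is at most $\pi_a\log(e/\pi_a)$. It also contributes at most $\pi_aL/n$, by comparison with the output law $\mathrm{Bernoulli}(e^{-L/n})$. Use the first bound when $\pi_a>e^{-2\sqrt L}$ and the second otherwise. We find that
$$\mathcal H_j-\mathcal H_{j-1}\le I(\theta;\Lambda_{j-1}\mid y,\Lambda_j)\le m(1+2\sqrt L)+\frac Ln\,U_j.$$
With $\lambda=n/(2\alpha_\star L)$, Lemma 8 now yields
$$\mathcal H_j'\le-\lambda(\mathcal H_j-\mathcal H_{j-1})+\operatorname{err}_j,\qquad \int_0^{2\alpha L}\operatorname{err}_j\,dt=o(dL). \tag{6.7}$$

Let $Z_t$ be Poisson with mean $\lambda t$, and put $g_j(t)=(mL/n)\,\mathbb E(j-Z_t)^+$. These functions satisfy
$$g_j'=-\lambda(g_j-g_{j-1}),\qquad g_j(0)=jmL/n,\qquad g_0=0.$$
Multiply (6.7) by $e^{\lambda t}$ and integrate. Using (6.6) and induction on $j$, we obtain $\mathcal H_j\le g_j+o(dL)$ on $[0,2\alpha L]$.

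The variable $Z_t/n$ has mean $t/(2\alpha_\star L)$ and variance at most $\alpha/(n\alpha_\star)$. Let $d\to\infty$ and then $n\to\infty$. ∎

By (4.3), we have $I(x;y\mid\theta)=\kappa\,\mathbb E\log\det(\mathbf I+sr^2\Phi_T^*\Phi_T)\ge\kappa mt-O(d)$ in this range of $t$. Add $I(\theta;y)\ge mL-H(\theta\mid y)$ and apply Lemma 9:
$$I(x;y)\ge\min\{\kappa dt,\ mL+\kappa mt\}-o(dL). \tag{6.8}$$

**6.4. Proof of Theorem C.** Return to Model (M). For any dictionary, $\mathbb E[\|\Phi x\|^2\mid T]=m$. Hence
$$I(x;y)\le\kappa d\log(1+sm/d),\qquad I(x;y\mid T)\le\kappa m\log(1+s). \tag{6.9}$$
Together with $I(x;y)\le H(T)+I(x;y\mid T)$, these estimates give the upper bound.

For the lower bound, fix $\varepsilon\in(0,1)$. The coefficient law has a density, so it lies within total variation distance $\varepsilon$ of a mixture of the type in Section 6.1. Couple $x$ with a signal $\bar x$ that has the same support and coefficients drawn from this mixture. We can arrange that the support $S$ of $v=\bar x-x$ satisfies $\mathbb E|S|\le\varepsilon m$.

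Let $y_v=\sqrt s\,\Phi v+z'$, where $z'$ is independent noise. Then $y+y_v$ is an observation of $\bar x$ with parameter $s/2$. Data processing and the independence of the two noises give
$$I(\bar x;y+y_v)\le I(x;y)+I(v;y_v).$$
By (4.1), $H(S)\le\varepsilon mL+O(d)$. Also, $\mathbb E\|\Phi v\|^2\le\|\Phi\|^2\,\mathbb E\|v\|^2\le C_\varepsilon me^L$. Given $S$, the vector $\Phi v$ lies in a subspace of dimension at most $|S|$. The function $k\log(1+\mathcal E/k)$ is increasing and concave in $(k,\mathcal E)$, so
$$I(v;y_v)\le H(S)+\kappa\varepsilon m\log(1+C_\varepsilon se^L/\varepsilon)\le(2+2\alpha)\varepsilon mL+o(dL).$$
Apply (6.8) to $\bar x$ at $t=2\alpha L-\log2$, and then let $\varepsilon\to0$. ∎

Write $\mathsf H(s)=H(T\mid y)$ for the remaining entropy of the support at parameter $s$. It equals $H(T)-I(x;y)+I(x;y\mid T)$. Theorem C and (6.9) therefore imply that
$$\mathsf H(e^{2\alpha_\star L})=o(dL). \tag{6.10}$$

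## 7. APPLICATION: STABLE SPARSE REPRESENTATION

Small entropy does not by itself exclude a few distant supports that explain the data equally well. We show that a further reduction of the noise removes them.

Let $(T',x')$ be drawn from the conditional law of $(T,x)$ given $y$, independently of $(T,x)$ given $y$. Then $(T',x',y)$ has the same law as $(T,x,y)$. Put $\eta=\mathbb E|T\setminus T'|/m$. We have
$$\operatorname{miss}\le\eta,\qquad \operatorname{mse}=1-\mathbb E[x^*x']/m. \tag{7.1}$$

**Lemma 10.** *If $2\le Q\le s\le e^N$ and $K\ge1$, then*
$$\eta\le CK^2\,\frac{\mathsf H(s/Q)+d}{d\log Q}+\frac CK+\frac1N.$$

*Proof.* Let $\widetilde y=y+\sqrt{Q-1}\,\widetilde z$, with independent noise $\widetilde z$. Up to scaling, this is an observation with parameter $s/Q$. Thus
$$h(y\mid T,\widetilde y)-h(y\mid T,T',\widetilde y)\le H(T'\mid\widetilde y)=\mathsf H(s/Q). \tag{7.2}$$

We first bound the leftmost term from below. For good $T$, split $y$ into its independent components $P_Ty$ and $P_T^\perp z$. The bounded coefficient density and (4.3) show that the entropy of $y$ is at least $\kappa m\log s-Cd$. For other $T$, it is at least $h(z)\ge0$. Since $\log s\le N$, we conclude that $h(y\mid T)\ge\kappa m\log s-Cd$. In addition,
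$$h(\widetilde y\mid y)\ge\kappa d\log Q-Cd,\qquad h(\widetilde y\mid T)\le\kappa m\log(s+Q)+\kappa(d-m)\log Q+Cd.$$
It follows that
$$h(y\mid T,\widetilde y)=h(y\mid T)+h(\widetilde y\mid y)-h(\widetilde y\mid T)\ge\kappa m\log Q-Cd. \tag{7.3}$$

Next, let $A=P_T^\perp+P_{T'}^\perp$. The quadratic function $y^*Ay+\|y-\widetilde y\|^2/Q$ has expectation at most $3d$. Comparing the conditional law of $y$ with the Gaussian density defined by this function gives
$$h(y\mid T,T',\widetilde y)\le-\kappa\,\mathbb E\log\det(A+\mathbf I/Q)+Cd.$$
Put $A_0=P_T^\perp+P_TP_{T'}^\perp P_T$. Then $0\preceq A_0\preceq\mathbf I$. The inequality $\|P_{T'}^\perp P_Tv\|^2\le2\|P_{T'}^\perp v\|^2+2\|P_T^\perp v\|^2$ shows that $A_0\preceq3A$.

For $\tau\in[0,1]$, concavity of the logarithm gives $\log(\tau+1/Q)\ge-(1-\tau)\log Q$. Apply this to the eigenvalues of $A_0$, noting that $\operatorname{tr}(\mathbf I-A_0)=\operatorname{tr}(P_TP_{T'})$:
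$$h(y\mid T,T',\widetilde y)\le\kappa\,\mathbb E\operatorname{tr}(P_TP_{T'})\log Q+Cd. \tag{7.4}$$

Relations (7.2)–(7.4) imply that
$$\mathbb E\operatorname{tr}(P_TP_{T'}^\perp)\le C\,\frac{\mathsf H(s/Q)+d}{\log Q}.$$
Finally, $\Phi_{T_0}\Phi_{T_0}^*\preceq K^2P_T$. When $T'$ is good, (4.2) therefore gives $K^2\operatorname{tr}(P_TP_{T'}^\perp)\ge c\,|T_0\setminus T'|$. Lemma 6 and Theorem 5 account for the trimmed atoms and the sets that are not good. ∎

To pass from supports to coefficients, let $X$ have the coefficient law and define
$$\psi(\tau)=\inf_{R>0}\big\{R\tau+\mathbb E(|X|^2-R)^+\big\}.$$
Then $\psi(\tau)\to0$ as $\tau\to0$. Any random subset $S\subset T$, however it depends on $x$, satisfies
$$\mathbb E\|x_S\|^2\le m\,\psi(\mathbb E|S|/m). \tag{7.5}$$

**Lemma 11.** *For every $K\ge1$,*
$$\operatorname{mse}(\sigma)\le C\big(\sigma+K^{-1/2}+K\sqrt{\psi(\eta)}+N^{-1/2}\big).$$

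*Proof.* For good $T$, let $v$ be the shortest vector with $\varphi_a^*v=x_a$ for all $a\in T$. Otherwise let $v=0$. By (4.3), $\mathbb E\|v\|^2\le Cm$, while $\mathbb E[v^*\Phi x]\ge m(1-1/N)$. Let $T_0'$ be the trimmed subset of $T'$, and decompose
$$\Phi x=\Phi(x-x')+\Phi x'_{T'\setminus T_0'}+\Phi x'_{T_0'\setminus T}+\Phi x'_{T_0'\cap T}.$$

The first term has mean-square norm at most $4\sigma^2d$, because both signals explain the same observation. The second has mean-square norm at most $Cm/K$, because the coefficients are centered and independent given $T'$. The third has mean-square norm at most $K^2m\psi(\eta)$, by (7.5).

For good $T$, the inner product of $v$ with the fourth term equals $x^*x'_{T_0'}$. The expectation of this inner product thus differs from $\mathbb E[x^*x']$ by at most $Cm(K^{-1/2}+N^{-1/2})$. Apply the Cauchy–Schwarz inequality to the first three terms and use (7.1). ∎

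*Proof of Theorem A.* When $N/d$ is bounded, $\mathsf H\le\log\binom Nm=O(d)$. Take $Q=s$ and $K=(\log s)^{1/3}$ in Lemma 10. For small fixed $\sigma$, this gives $\limsup_d\eta\le C(\log s)^{-1/3}$, which proves the claim about the support. For the coefficients, apply Lemma 11 and let $d\to\infty$, then $\sigma\to0$, and then $K\to\infty$. ∎

## 8. APPLICATION: THE RECOVERY THRESHOLD

*Proof of Theorem B, part 1.* Apply Lemma 10 with $s=e^{2\alpha L}$ and $Q=e^{2(\alpha-\alpha_\star)L}$. By (6.10), the first term of the bound tends to zero for each fixed $K$. Hence $\eta\to0$. Relation (7.1) and Lemma 11 complete the argument. ∎

*Proof of Theorem B, part 2.* The critical exponent is continuous in $\beta$, so we can choose $\beta'<\beta$ whose critical exponent still exceeds $\alpha$. Split $T$ at random into a set $T_1$ of size $\lfloor\beta'd\rfloor$ and a set $S$ of size $k=m-\lfloor\beta'd\rfloor$. Put $y_1=\sqrt s\,\Phi x_{T_1}+z$.

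Theorem C applies to both $y$ and $y_1$. In both cases, the first entry of the minimum is the smaller one. Therefore $h(y)-h(y_1)=o(dL)$. Moreover,
$$h(y\mid S,x_S)=h(y_1\mid S)\ge h(y_1)-I(S;T_1),$$
and $I(S;T_1)\le k\log(N/(N-m))=O(d)$. We conclude that $I(S;y)=o(dL)$.

Let $\widehat T$ be any estimator of size $m$, possibly randomized. Given $\widehat T$, we can describe $S$ by first naming $S\cap\widehat T$ and then naming the remaining atoms. By (4.1),
$$H(S\mid\widehat T)\le L\,\mathbb E|S\setminus\widehat T|+O(d).$$
On the other hand, $H(S)\ge kL$ and $I(S;\widehat T)\le I(S;y)$. It follows that $\mathbb E|S\cap\widehat T|=o(d)$.

Given $T$, the split is independent of $y$. Hence $\mathbb E|T\cap\widehat T|=(m/k)\,\mathbb E|S\cap\widehat T|=o(d)$, and $\operatorname{miss}\to1$.

Now take $\widehat T=T'$. By (7.5), $|\mathbb E[x^*x']|\le\mathbb E\big[\|x_{T\cap T'}\|\,\|x'\|\big]=o(m)$. Relation (7.1) shows that $\operatorname{mse}\to1$. ∎

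## 9. THE DISTANCE FROM AN ATOM TO A RANDOM SUBDICTIONARY

We prove Theorem 5 by drawing the atoms one at a time and following the Gram matrix of the residuals.

**9.1. The residual Gram matrix.** Multiply $\Phi$ on the left by $((d/N)\Phi\Phi^*)^{-1/2}$. This changes distances by a factor $1+O(N^{-\gamma})$. We may therefore assume that $\Phi\Phi^*=(N/d)\mathbf I$ and that all entries of $\Phi^*\Phi-\mathbf I$ are $O(\rho^2)$, where $\rho=N^{-\gamma/2}$.

We also have $1/d\le2\rho^4$. This is immediate when $N<2d$. When $N\ge2d$, it follows from the Welch bound $\mu^2\ge1/(2d)$ for the original dictionary [Tro08a, (1.1)].

After $j\le m$ draws, put $k=d-j$, $n=N-j$, and $\delta=k/n$. Then $k\asymp d$ and $\delta\asymp d/N$. Project the $n$ remaining atoms onto the orthogonal complement of those already drawn. Let $G$ be their Gram matrix multiplied by $d/(N\delta)$. Tightness implies that $\delta G$ is an orthogonal projector. In particular,
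$$\delta\sum_i|G_{ai}|^2=G_{aa}. \tag{9.1}$$

Write $Y=G-\mathbf I$, and call the stage *flat* if $\max_{a,b}|Y_{ab}|\le\rho$. At a flat stage, each remaining atom has squared distance at least $(1-\rho)(1-j/d)$ from the span of those drawn.

We will show that all stages $j\le m$ are flat, except with probability $N^{-2}$. Stage $m$ then gives (4.2) for $a\notin T$, and stage $m-1$ gives it for the atom drawn last. By exchangeability and a union bound, (4.2) fails with probability at most $(m+1)/N^2\le1/N$.

**9.2. One step.** Suppose that the current stage is flat, and let $i$ be the next index drawn. Define $v_a=G_{ai}/\sqrt{G_{ii}}$ for $a\ne i$, and $v_i=0$. The next matrix is obtained by deleting row and column $i$ from
$$G+\Gamma:=\frac{k(n-1)}{n(k-1)}\,(G-vv^*).$$
The scalar factor equals $1+1/k-1/n+O(k^{-2})$.

Let $D$ be the diagonal part of $G$, and put $Z=\delta G(\mathbf I-D^{-1})G$. Averaging over $i$ and using $G^2=G/\delta$, we obtain
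$$\mathbb E_i[vv^*]=\frac1n(G-D)D^{-1}(G-D)=\Big(\frac1k-\frac1n\Big)G-\frac1kZ-\frac1n(G-D).$$
The multiple of $G$ cancels against the scalar factor to first order. With $S_{ab}=\delta\sum_{i\ne a,b}|G_{ai}|^2|G_{ib}|^2$, we arrive at
$$|\Gamma_{ab}|\le C\rho^2,\qquad |\mathbb E_i\Gamma_{ab}|\le\frac Cd\big(\rho^4+|Y_{ab}|+|Z_{ab}|\big),\qquad \mathbb E_i|\Gamma_{ab}|^2\le\frac Cd\big(\rho^4+S_{ab}\big).$$
Fix an integer $q\ge2$. Taylor's formula and Young's inequality give
$$\mathbb E_i|Y_{ab}+\Gamma_{ab}|^{2q}\le|Y_{ab}|^{2q}+\frac{C_q}d\Big(|Y_{ab}|^{2q}+|Z_{ab}|^{2q}+S_{ab}^q+\rho^{4q}\Big). \tag{9.2}$$

**9.3. A potential function.** For an array $A$, define the weighted sum
$$[A]_p=\sum_a|A_{aa}|^p+\frac dN\sum_{a\ne b}|A_{ab}|^p.$$
We claim that, at a flat stage,
$$[Z]_{2q}+[S]_q\le C_q[Y]_{2q}. \tag{9.3}$$

To treat $Z$, put $\tau_a=\delta\sum_i|G_{ai}|^2(1-1/G_{ii})^2$. Since $\delta G$ is a projector, we have $\delta\sum_b|Z_{ab}|^2\le\tau_a$ and $|Z_{ab}|^2\le2\tau_a$. Thus row $a$ contributes at most $C_q\tau_a^q$ to $[Z]_{2q}$. Jensen's inequality and (9.1) give
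$$\tau_a^q\le C_q\,\delta\sum_i|G_{ai}|^2|Y_{ii}|^{2q}.$$
Sum over $a$ and use (9.1) again to bound $[Z]_{2q}$.

In the same way, $S_{ab}^q\le C_q\,\delta\sum_{i\ne a,b}|G_{ai}|^2|Y_{ib}|^{2q}$. For the off-diagonal entries, sum over $a$ using (9.1). For the diagonal entries, use $|G_{ai}|\le1$. Both contributions to $[S]_q$ are at most $C_q(d/N)\sum_{i\ne b}|Y_{ib}|^{2q}$. This proves (9.3).

Let $\mathcal V_j$ be the value of $[Y]_{2q}$ after $j$ draws, stopped at the first stage that is not flat. Deleting a row and a column only decreases this quantity. Hence (9.2) and (9.3) imply that
$$\mathbb E\,\mathcal V_{j+1}\le\Big(1+\frac{C_q}d\Big)\mathbb E\,\mathcal V_j+\frac{C_qN^2\rho^{4q}}d.$$
Initially, $\mathcal V_0\le C_qN^2\rho^{4q}$. Since there are fewer than $d$ steps, $\mathbb E\,\mathcal V_m\le C_qN^2\rho^{4q}$.

If some stage is not flat, then $\mathcal V_m\ge\rho^{2q}/N$. By Markov's inequality, this event has probability at most $C_qN^{3-\gamma q}$. Any fixed $q>5/\gamma$ makes the probability smaller than $N^{-2}$ for large $d$. This proves Theorem 5. ∎
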